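# Spin glasses on hypercubic and Bethe lattices: the first correction to the mean field free energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Ising spin glasses in zero field, with independent, identically distributed, symmetric couplings having an exponential moment. We prove that at every fixed positive temperature, the spin glass phase included, the free energy of the Edwards–Anderson model in dimension $D$ is $f_0+f_1/(2D)+o(1/D)$. Here $f_0$ is the Sherrington–Kirkpatrick free energy, and $f_1$ is an explicit function of the kurtosis of the couplings and of the two and four replica overlaps of the Parisi solution. The same expansion, with the connectivity $z$ in place of $2D$, holds on random regular graphs. It holds more generally on regular graphs where a random walk with a bounded number of steps has transition probabilities below a fixed high power of $1/z$. The coefficient is the one obtained for the Bethe lattice by the replica method. The ground state is not covered.

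## 1. Introduction

The Sherrington–Kirkpatrick (SK) model is expected to be the first term of a systematic description of short range spin glasses, in which the small parameter is the inverse of the number $z$ of neighbours. Its free energy is given by the Parisi formula [4]. Below the critical temperature the Parisi solution is only marginally stable, so it is not evident that an expansion around it exists.

We have two lattices in mind. One is the Bethe lattice, understood as a random regular graph. The other is the hypercubic lattice, which carries the Edwards–Anderson model. The latter has short loops and overlap fluctuations of arbitrarily long wavelength. The usual interpolation bounds do not apply to it, because its adjacency matrix is not positive.

The $1/z$ correction on the Bethe lattice was computed with replicas by Goldschmidt and De Dominicis [2]. Parisi and Tria [1] evaluated it with two steps of replica symmetry breaking and argued that the expansion is well defined. They close their paper by asserting that it agrees at first order with the $1/D$ expansion of the hypercubic lattice, which Georges, Mézard and Yedidia [3] had studied. These computations are formal.

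In the spin glass phase, the rigorous results we know concern the leading term. For random graphs of large degree see [6, 7]. The convergence of the Edwards–Anderson free energy to the SK value was proved only recently, in reference [2] of [8]. Marinari, Mourrat and Parisi [8] then bounded the difference by $(\frac32+6\beta^2)\sqrt{\log D/D}$ for Gaussian couplings in zero field, and noted that they do not expect this rate to be optimal. Aronow, Lopatto, Marinari and Parisi [9] identified the limiting law of local overlaps in a Gaussian field.

Here we prove that, in zero field and at any fixed positive temperature, the difference is $O(1/D)$, and we compute the coefficient. It is that of [1, 2], on both lattices.

The proof separates two scales. Overlaps averaged over a bounded but large distance are concentrated to a high power of $1/z$, by an argument that needs no stability property of the Parisi solution. The fluctuations that remain lie where the normalized adjacency matrix is small, and there a cavity expansion closes at every temperature.

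Several ideas come from earlier work. The concentration statement is a quantitative form of Panchenko's synchronization [12]; a different quantitative form is used in [8]. The cavity interpolation is Talagrand's [14]. The lower bound combines the fixed overlap functional of [3] with Mourrat's contact point argument [11]. The upper bound adds sites, as in the scheme of Aizenman, Sims and Starr [13]. Both bounds use a convexity property due to Chen, Issa and Mourrat [10].

Section 2 defines the models and states the result. Section 3 introduces an auxiliary system and the rules for its replica averages. Sections 4 and 5 treat the long and the short distances, and Section 6 completes the proof. After the conclusions, an appendix proves the convexity property.

## 2. The expansion in the inverse connectivity

### 2.1 Lattices with fixed connectivity

Let $G$ be a simple $z$-regular graph with $N$ sites, and let $P$ be its adjacency matrix divided by $z$. The couplings $J_{xy}$ are independent copies of a symmetric variable $J$ with $EJ^2=1$ and $Ee^{c|J|}<\infty$ for some $c>0$. We write $\kappa=EJ^4$. The free energy is

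$$f_G=-\frac1{\beta N}E\log\sum_\sigma\exp\Big(\frac\beta{\sqrt z}\sum_{\{x,y\}\in G}J_{xy}\sigma_x\sigma_y\Big).$$

Our only assumption on the graph is that, for some $\ell$ independent of $z$,

$$\max_{x,y}P^\ell_{xy}\le z^{-300}.\tag{1}$$

We have not tried to reduce the exponent.

On the torus $(\mathbb Z/L\mathbb Z)^D$ with $L\ge3$, and on the hypercube, a closed walk of length $2n$ uses at most $n$ coordinate directions. Hence $P^{2n}_{xx}\le C_nz^{-n}$.

The same bound holds if every ball of radius $2n$ contains at most one cycle. Indeed, at least $n$ steps of a closed walk fail to increase the distance from its origin, and each such step has a bounded number of choices. A random regular graph has this property with probability tending to one as $N\to\infty$.

Since $P^{2n}_{xy}\le\max_xP^{2n}_{xx}$, all these lattices satisfy (1) with $\ell=602$ when $z$ is large.

### 2.2 The infinite connectivity limit

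Fix an integer $k\geq2$. Let $H$ be a function of independent variables arranged in levels $1,\dots,k$, where level $k$ consists of uniformly distributed spins. With $E_j$ the average over level $j$, set

$$X_k=H,\qquad X_{j-1}=\frac kj\log E_j\,e^{jX_j/k}.\tag{2}$$

A *replica* is generated by drawing the levels in increasing order, level $j$ with density $e^{j(X_j-X_{j-1})/k}$.

To generate several replicas we first draw a tree $T$, that is, an ultrametric array $a\wedge b\in\{0,\dots,k-1\}$. Replicas $a$ and $b$ share the levels $j\le a\wedge b$, and distinct branches are continued independently. The law of $T$ is exchangeable and obeys the Ghirlanda–Guerra rule: given the tree of the first $n$ replicas, $1\wedge(n+1)$ is a new uniform variable with probability $1/n$, and is a copy of $1\wedge a$ with probability $1/n$ for each $2\le a\le n$. We denote the resulting average by $\nu$.

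We use the standard representation by a Ruelle cascade with parameters $1/k,\dots,(k-1)/k$ [15]. If every vertex of depth $j<k$ carries an independent copy of level $j$, then $X_0$ is the expected logarithm of the partition function and $\nu$ is the expected Gibbs average.

Two facts follow from the definition. Given $T$, the law of two replicas depends only on $a\wedge b$. If $H$ is a sum of two terms involving disjoint sets of variables, these sets are independent given $T$.

A *path* is a sequence $0=q(0)\le\dots\le q(k-1)$, with increments $d(j)=q(j)-q(j-1)$. We identify it with the function $u\mapsto q(\lfloor ku\rfloor)$, and use the product $\langle\cdot,\cdot\rangle$ and the norm $|\cdot|$ of $L^2[0,1]$. For a single spin take

$$H=\sum_{j=1}^{k-1}\Big(\beta\sqrt{d(j)}\,g^j\sigma-\frac{\beta^2}2d(j)\Big),$$

where $g^j$ is a standard Gaussian variable of level $j$. Define

$$\psi(q)=-\frac{2X_0}{\beta^2},\qquad \Psi(q)=\psi(q)-\frac12|q|^2,$$

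and the overlaps $Q_{ab}=\nu(\sigma^a\sigma^b|T)$ and $Q_{abcd}=\nu(\sigma^a\sigma^b\sigma^c\sigma^d|T)$. Averaging over $T$, put

$$\begin{aligned}I_1&=1-4EQ_{12}^2+3EQ_{1234}^2,\\ I_2&=EQ_{12}^2-4EQ_{12}Q_{13}Q_{23}+3EQ_{12}Q_{34}Q_{1234}.\end{aligned}\tag{3}$$

The quantities $\psi,I_1,I_2$ do not change when the grid is refined, and they are Lipschitz in $L^1$ (Section 3.3). They therefore extend to all nondecreasing $q:[0,1]\to[0,1]$. The Parisi formula [4] for the SK free energy is

$$\beta f_0=-\log2-\frac{\beta^2}4+\frac{\beta^2}2\max_q\Psi(q),\tag{4}$$

and the maximizer $q^*$ is unique [5].

### 2.3 The first order correction

**Theorem.** *Fix $0<\beta<\infty$, the integer $\ell$, and a law of $J$ as in Section 2.1. As $z\to\infty$, uniformly over the simple $z$-regular graphs satisfying (1),*

$$f_G=f_0+\frac{f_1}z+o\Big(\frac1z\Big),\qquad f_1=\frac{\kappa\beta^3}{24}I_1(q^*)-\frac{\beta^3}4I_2(q^*).\tag{5}$$

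*In particular (5) holds with $z=2D$ on $(\mathbb Z/L\mathbb Z)^D$, uniformly in $L\ge3$, and hence on $\mathbb Z^D$. It also holds for every limit point, as $N\to\infty$, of the averaged free energy of the random $z$-regular graph.*

To compare with [1], replace $n^{-1}\sum_{a_1<\dots<a_r}$ by $(-1)^{r-1}r^{-1}E$. The term of [1] proportional to the kurtosis becomes the first term of $f_1$. The fixed connectivity term becomes the second, plus $-\frac\beta4(1-EQ_{12}^2)$. This last contribution only reflects the convention of [1], where the connectivity is $z+1$ and the couplings are divided by $\sqrt z$.

From now on

$$k=z^{12},\qquad \rho=z^{-300}=k^{-25},\qquad s_0=\frac1{2\ell}.$$

Constants depend only on $\beta$, $\ell$ and the law of $J$. Limits are taken along arbitrary sequences of graphs and parameters with $z\to\infty$, which makes the error terms uniform.

## 3. Averages over the replicas

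### 3.1 The auxiliary system

The parameters are a density $s\in(0,1]$, a path $q_x$ at each site, and a symmetric matrix $W$ with nonnegative entries and zero diagonal. Let $\eta_x$ be Bernoulli variables of mean $s$, and put $S_x=\eta_x\sigma_x$. We apply (2) to

$$H=\sum_{x<y}\Big(\beta\sqrt{W_{xy}}J_{xy}S_xS_y-\frac{\beta^2}2W_{xy}\eta_x\eta_y\Big)+\sum_{x,j}\Big(\beta\sqrt{d_x(j)}\,g_x^jS_x-\frac{\beta^2}2d_x(j)\eta_x\Big).$$

The variables $J$ and $\eta$ are placed at level 1. Put $\mathcal F=-2X_0/(\beta^2N)$.

Let $\mathcal F_G$ be the value for $s=1$, $W=P$, $q=0$. In that case $X_1$ is the logarithm of the original partition function minus $N(\log2+\beta^2/4)$. Revealing the couplings one at a time gives $Nz/2$ martingale increments, each bounded by $\beta(|J_{xy}|+1)/\sqrt z$. Thus $0\le X_0-EX_1\le CN/k$, and

$$\beta f_G=-\log2-\frac{\beta^2}4+\frac{\beta^2}2\mathcal F_G+O(1/k).\tag{6}$$

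Define the arrays

$$\tau_x^{ab}=S_x^aS_x^b\,\mathbf 1_{\{a\wedge b\ge1\}},\qquad \xi_x^{ab}=\frac{\tau_x^{ab}}s-p_x(a\wedge b),\qquad\text{where}\quad p_x(j)=\frac1s\nu(\tau_x^{12}\,|\,1\wedge2=j).$$

We will often use the identity $\nu(\xi_x^{ab}|T)=0$.

Let $M_{x,j}$ be the conditional mean of $S_x$ given the first $j$ levels. It is a martingale, and $M_{x,0}=0$ by spin flip symmetry. Since $sp_x(j)=\nu(M_{x,j}^2)$, each $p_x$ is a path.

We regard a function $v$ of the level as the array $v(a\wedge b)$. Arrays are multiplied entrywise, and omitted replica indices are $12$. An *observable* is a bounded function of $T$ and of the variables $S$ of $n\le4$ replicas. We write

$$\mathrm{Av}=\frac1N\sum_x,\qquad (A,B)=\mathrm{Av}\,\nu(A_xB_x),\qquad \|A\|^2=(A,A),$$

$$D_nB=\sum_{a<b\le n}B^{ab}-n\sum_{a\le n}B^{a,n+1}+\frac{n(n+1)}2B^{n+1,n+2},$$

$$[A,B]=A^{12}(B^{12}-4B^{13}+3B^{34}).$$

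For symmetric arrays, $\nu(A^{12}D_2B)=\nu[A,B]$.

### 3.2 Differentiation rules

**Lemma 1.** *Let $A$ be an observable. If $q_x$ varies with velocity $v$, then*

$$N\dot{\mathcal F}=\nu(\tau_xv)=s\langle p_x,v\rangle,\qquad \dot\nu(A)=\beta^2\nu\big(A\,D_n(\tau_xv)\big).$$

*If $b=W_{xy}$ is small and $\theta_{xy}=\tau_x\tau_y$, then*

$$N\partial_b\mathcal F=\nu(\theta_{xy})+\frac{(\kappa-3)\beta^2b}3\,\nu[\theta_{xy},\theta_{xy}]+O(b^2+b/k),$$

$$\partial_b\nu(A)=\beta^2\nu(A\,D_n\theta_{xy})+O\big(b\,\nu|A|+b^2\sup|A|\big).$$

*Proof.* The first line is Gaussian integration by parts in the cascade. The terms of $H$ proportional to $\beta^2$ cancel the contributions with equal replica indices.

For the couplings, Taylor's formula gives

$$\Big|EJ\varphi(J)-E\varphi'(J)-\frac{\kappa-3}6E\varphi'''(J)\Big|\le CE\Big[(1+J^6)\sup_{|u|\le|J|}|\varphi^{(5)}(u)|\Big].$$

Let $J_i$ be the copy of $J_{xy}$ at the $i$-th vertex of depth one. Let $\omega_i$ be the Gibbs weight of its subtree, and $\partial_i$ the derivative in $\beta\sqrt bJ_i$. Let $F$ be either the logarithm of the partition function or the Gibbs average of $A$, with $|A|\le1$.

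The derivatives $\partial_i^mF$, $1\le m\le6$, are cumulants bounded by $C\omega_i$. A shift of $J_i$ by $u$ changes $\omega_i$ by a factor at most $e^{2\beta\sqrt b|u|}$. Apply the inequality to $\varphi=\partial_iF$ and use $\sum_i\omega_i=1$. We find that $\partial_bEF$ is the Gaussian expression plus

$$\frac{(\kappa-3)\beta^4b}{12}\sum_iE\partial_i^4F+O(b^2).$$

For the Gibbs average, the sum is $O(\nu|A|)$. For the logarithm, write the fourth cumulant with four replicas. They share level 1 with probability $1-O(1/k)$, and so the sum is $-2\nu[\theta_{xy},\theta_{xy}]+O(1/k)$. ∎

We also need the derivative in $s$. Suppose that $W$ has small entries and row sums at most $1/s$, that $q_x\le3$, and that $s\ge z^{-2}$. Let $X(\eta)$ be the value of $X_0$ with $\eta$ frozen. By Lemma 1, changing one $\eta_x$ changes $X(\eta)$ by $O(1/s)$. Under $\nu$ the density of $\eta$ is $e^{(X(\eta)-X_0)/k}$, so

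$$\nu(\eta_x=1\,|\,\eta_y,\ y\ne x)=s\Big(1+O\Big(\frac1{sk}\Big)\Big),\qquad p_x\le1+o(1).\tag{7}$$

Let the superscript $(x)$ denote the deletion of site $x$, keeping the normalization by $N$. Then $e^{(X_0-X_0^{(x)})/k}=1+s\epsilon_x$ with $\epsilon_x=O(1/(sk))$, and $\partial_sX_0=\sum_xk\epsilon_x/(1+s\epsilon_x)$. Therefore

$$\partial_s\mathcal F=\frac1s\sum_x\big(\mathcal F-\mathcal F^{(x)}\big)+O\Big(\frac1{s^2k}\Big).\tag{8}$$

### 3.3 The single site

Apply Lemma 1 to one spin. The gradient $\nabla\psi(q)$ is a path bounded by 1. Taking for $A$ a product of spins times a function of $T$ shows that $Q_{ab}$ and $Q_{abcd}$ are Lipschitz from $L^1[0,1]$ to $L^1(T)$, uniformly in $k$.

The Hessian of $\psi$ is the form $(v,v')\mapsto\beta^2\nu[\tau v,\tau v']$, whose norm is at most $8\beta^2$. It is positive semidefinite ([10], or the Appendix). Averaging it along a segment gives

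$$\langle\nabla\psi(q)-\nabla\psi(q'),q-q'\rangle\ge\frac1{8\beta^2}|\nabla\psi(q)-\nabla\psi(q')|^2.\tag{9}$$

Let $\pi$ maximize $\Psi$ over paths with $k$ levels, and put $\hat\pi=\nabla\psi(\pi)$. Convexity gives $\Psi(\hat\pi)\ge\Psi(\pi)+\frac12|\hat\pi-\pi|^2$. Hence $\hat\pi=\pi$, and in particular $\pi\le1$. Discretizing $q^*$, we obtain

$$\nabla\psi(\pi)=\pi,\qquad \Psi(\pi)=\Psi(q^*)+O(1/k).\tag{10}$$

By Helly's theorem and the uniqueness of $q^*$, paths bounded by $1+o(1)$ on which $\Psi$ tends to its maximum converge to $q^*$ in $L^2$. This applies to $\pi$.

## 4. Concentration of the overlap at long distance

From here on $W$ is the off-diagonal part of $wP+w'P^\ell$, where

$$w,w'\ge0,\qquad s(w+w')\le1,\qquad s\ge z^{-2},\qquad w=0\ \text{ if } s<s_0 .$$

All increments $d_x(j)$ are positive, and $q_x\le1$ unless $s=1$. Put

$$\partial_{x,j}=\sum_yP^\ell_{xy}\frac\partial{\partial d_y(j)},\qquad V=\mathrm{Av}\sum_j\mathrm{Var}_\nu(\partial_{x,j}H).$$

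We call the system *good* if $V\le k^{-6}$.

To verify this condition we will use the second derivative of (2). For $\partial=\partial_{x,j}$ it reads

$$\partial^2X_0=\nu(\partial^2H)+\sum_{i=1}^k\frac ik\,\nu\big((\partial X_i-\partial X_{i-1})^2\big).$$

The sequence $\partial X_i$ is a martingale ending at $\partial H$. Integration by parts gives $|\nu(g_y^jS_y)|\le2\beta\sqrt{d_y(j)}$, and $\sum_y(P^\ell_{xy})^2\le\rho$ by (1). Hence

$$\mathrm{Var}_\nu(\partial_{x,j}H)\le k\Big(\partial_{x,j}^2X_0+\frac{\beta^2\rho}{\min_yd_y(j)}\Big).\tag{11}$$

**Lemma 2.** *In a good system, $\|P^\ell\xi\|^2\le C/(s^2k)$.*

*Proof.* Fix $x$ and put

$$v_y=P^\ell_{xy},\qquad \varepsilon^2=\sum_j\mathrm{Var}_\nu(\partial_{x,j}H),\qquad R=s\sum_yv_y\xi_y .$$

Let $R_j^{ab}=R^{ab}\mathbf 1_{\{a\wedge b=j\}}$ and $\Delta_j=\nu(R^2\,|\,1\wedge2=j)$. Note that $|R|\le2$ and $\Delta_0=0$.

Let $A$ be an observable of two replicas, and let $B^{ab}=\mathbf 1_{\{a\wedge b\ge j\}}\sum_yv_y\tau_y^{ab}$ with $j\ge1$. By integration by parts, the covariance of $A$ with $\partial_{x,j}H$, evaluated on replica 1, is

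$$\frac{\beta^2}2\,\nu\Big(A\,\big(B^{12}-2B^{13}+\nu(B^{12})\big)\Big).$$

This expression is therefore at most $\varepsilon\sup|A|$ in absolute value. It is linear in $B$. By the Ghirlanda–Guerra rule it vanishes when $B^{ab}$ is a function of $a\wedge b$. Taking differences in $j$ and subtracting the mean gives

$$\big|\nu\big(A\,(R_j^{12}-2R_j^{13})\big)\big|\le C\varepsilon\sup|A|.\tag{12}$$

Given replica 1 and $1\wedge2=j$, the mean of $R^{12}$ is

$$\zeta_j=\sum_yv_y\big(S_yM_{y,j}-sp_y(j)\big).$$

First take $A=R_j^{12}$ in (12). The event $1\wedge2=1\wedge3=j$ has probability $(k+1)/(2k^2)$. Its part with $2\wedge3>j$ has probability $(k-1-j)/(2k^2)$, and there $\nu(R^{12}R^{13}|T)\le\Delta_j$. The remaining part has probability $(j+2)/(2k^2)$. There replicas 2 and 3 are independent given replica 1, so $\nu(R^{12}R^{13}|T)=\nu(\zeta_j^2)$. We get

$$(j+1)\Delta_j\le(j+2)\,\nu(\zeta_j^2)+Ck^2\varepsilon.$$

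Next take $A=R_{j-1}^{12}$. The event $1\wedge2=j-1$, $1\wedge3=j$ has probability $1/(2k^2)$, so $|\nu(\zeta_{j-1}\zeta_j)|\le Ck^2\varepsilon$. Consequently

$$\nu(\zeta_j^2)\le\nu\big((\zeta_j-\zeta_{j-1})^2\big)+Ck^2\varepsilon\le\sum_yv_y\,\nu\big((M_{y,j}-M_{y,j-1})^2\big)+Ck^2\varepsilon .$$

The martingale terms sum over $j$ to at most 1. Thus $\nu(R^2)=\frac1k\sum_j\Delta_j\le2/k+Ck^2\varepsilon$. Finally $\mathrm{Av}\,\varepsilon\le\sqrt V\le k^{-3}$. ∎

## 5. Evaluation of the cavity corrections

Throughout this section the system is good.

### 5.1 Decoupling one site

Put $r=sWp$ and $\delta=sW\xi$, so that $W\tau=r+\delta$. For $u\in[0,1]$, multiply the entries $W_{xy}$ at the site $x$ by $u$, and replace $q_x$ by $q_x+(1-u)r_x$. Call the resulting average $\nu_{x,u}$. The paths $p$ and $r$ stay fixed during this operation.

We have $\nu_{x,1}=\nu$. Under $\nu_{x,0}$, the site $x$ is independent of the others given $T$. Define

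$$e_x(j)=\nu_{x,0}(\xi_x\,|\,1\wedge2=j),\qquad\text{so that}\qquad \nabla\psi(q_x+r_x)=p_x+e_x+O(1/k).\tag{13}$$

Since $\nu(\xi_x|T)=0$,

$$\|e\|^2=\mathrm{Av}\,(\nu_{x,0}-\nu)(e_x\xi_x).\tag{14}$$

Lemma 1 gives

$$\partial_u\nu_{x,u}(A)=\beta^2\nu_{x,u}\big(A\,D_n(\tau_x\delta_x)\big)+O\big(z^{-1}\nu_{x,u}|A|+z^{-2}\sup|A|\big).\tag{15}$$

When $s<s_0$, the error is also $O(\rho s^{-2}\sup|A|)$.

We regard $\mathcal F$ as a function of $s,w,w'$, and use the derivative in $s$ only when $q_x\le1$. At $u=0$ we have $N(\mathcal F-\mathcal F^{(x)})=s\psi(q_x+r_x)+O(s/k)$. Lemma 1, (8) and Lemma 2 now yield

$$\begin{aligned}\partial_s\mathcal F&=\mathrm{Av}\,\psi(q_x+r_x)+\mathcal E_s,\\ \partial_w\mathcal F&=\tfrac12s^2(p,Pp)+\mathcal E_w,\\ \partial_{w'}\mathcal F&=\tfrac12s^2\big((p,P^\ell p)+O(z^{-2})\big),\end{aligned}\tag{16}$$

where, up to errors $O(z^{-2})$,

$$\mathcal E_s=\frac1s\mathrm{Av}\int_0^1\Big(\nu_{x,u}(\tau_x\delta_x)+\frac{(\kappa-3)\beta^2u}3\sum_yW_{xy}^2\,\nu_{x,u}[\theta_{xy},\theta_{xy}]\Big)du,$$

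$$\mathcal E_w=\frac{s^2}2(\xi,P\xi)+\frac{(\kappa-3)\beta^2}6\mathrm{Av}\sum_yP_{xy}W_{xy}\,\nu[\theta_{xy},\theta_{xy}].$$

For $cd\in\{12,13,34\}$, let $Q^{cd}$ be the overlap $Q_{12cd}$ of the single site with path $\pi$, and let $U^{cd}=\pi(1\wedge2)\pi(c\wedge d)$. Write $\{B\}=E(B^{12}-4B^{13}+3B^{34})$, and define

$$c(s,w)=\beta^2s^2w^2\Big(\frac14\{(Q-sU)^2\}+\frac{\kappa-3}{12}\{Q^2\}\Big).\tag{17}$$

The rest of this section proves the following statement.

**Proposition 3.** *In a good system, $\|e\|^2=o(1/z)$. If $s<s_0$, then $\mathcal E_s=O(z^{-2})$. If $s\ge s_0$, then $\mathcal E_s$ and $\mathcal E_w$ tend to zero, and along any sequence with $\|q+r-\pi\|\to0$,*

$$\mathcal E_s=\frac{\partial_sc}z+o(1/z),\qquad \mathcal E_w=\frac{\partial_wc}z+o(1/z).$$

### 5.2 Low density

Let $s<s_0$. Then $w=0$, and Lemma 2 gives $\|\delta\|\le Cz^{-4}$.

We have $|\delta_x^{ab}|\le2+\sum_yW_{xy}\eta_y^a\le C/s$. By (7), under each $\nu_{x,u}$ the variables $\eta^a_y$ are dominated by independent Bernoulli variables of mean $2s$. Hence $\nu_{x,u}(|\delta_x|-4)_+\le\sqrt{2\rho/s}$. Equation (15) then gives

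$$|\partial_u\nu_{x,u}(\delta_x^2)|\le C\nu_{x,u}(\delta_x^2)+z^{-100}.$$

By Gronwall's lemma, $\mathrm{Av}\sup_u\nu_{x,u}(\delta_x^2)\le Cz^{-8}$. Since $1/s\le z^2$, it follows that $\mathcal E_s=O(z^{-2})$. By (14) and (15), also $\|e\|^2=O(z^{-2})$.

### 5.3 The size of the fluctuations

Let now $s\ge s_0$, so that $\xi$ and $\delta$ are bounded. Below, $(A_x)$ is any uniformly bounded family of observables.

From (15) and Gronwall's lemma, $\nu_{x,u}(A_x^2)\le C\nu(A_x^2)+Cz^{-2}$. Using (15) again, with the Cauchy–Schwarz inequality,

$$\mathrm{Av}\sup_u|\nu_{x,u}(A_x)-\nu(A_x)|\le C(\|A\|+z^{-1})(\|\delta\|+z^{-1}).\tag{18}$$

Together with (14), this gives $\|e\|\le C(\|\delta\|+z^{-1})$.

If $A_x$ does not involve the site $x$, then $\nu_{x,0}(\xi_xA_x)=\nu_{x,0}(e_xA_x)$. For such families, therefore,

$$|(\xi,A)|\le C(\|A\|+z^{-1})(\|\delta\|+z^{-1}).\tag{19}$$

Put $\gamma=P\xi$. By Lemma 2, $\|\delta-sw\gamma\|=O(z^{-6})$.

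**Lemma 4.** *We have $\|\gamma\|=O(z^{-1/2})$ and $\|P\gamma\|=o(z^{-1/2})$. For uniformly bounded functions $\phi(T)$,*

$$(\gamma^{12},\phi\gamma^{cd})=\frac1z(\xi^{12},\phi\xi^{cd})+o(1/z).\tag{20}$$

*Moreover, if $\|A\|\to0$, then $\|A\gamma\|=o(z^{-1/2})$.*

*Proof.* Since $P^2_{xx}=1/z$, the quantity $(P\gamma)_x-\xi_x/z$ does not involve $x$. By (19) and the symmetry of $P$, the error in (20) is at most

$$C(\|P\gamma\|+z^{-1})(\|\gamma\|+z^{-1}).$$

For $0<\epsilon<1$ and $|\lambda|\le1$ we have $\lambda^4\le\epsilon^2\lambda^2+\epsilon^{4-2\ell}\lambda^{2\ell}$. The spectral theorem and Lemma 2 give

$$\|P\gamma\|\le\epsilon\|\gamma\|+C_\epsilon z^{-6}.$$

Take $\phi=1$, $cd=12$ and $\epsilon$ small to obtain $\|\gamma\|^2\le C/z$. Since $\epsilon$ is arbitrary, the bound on $P\gamma$ and (20) follow.

For the last claim, choose $h_0$ with $h_0\sqrt z\to\infty$ and $h_0\sqrt z\,\|A\|\to0$. We have

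$$\int_0^\infty\mathrm{Av}\,\nu(|\gamma_x|-h)_+\,dh=\tfrac12\|\gamma\|^2\le C/z,$$

while the integral of $dh/h$ over $[h_0^{1/2}z^{-1/4},h_0]$ diverges. So for some $h$ in this interval, the variables $\chi_x=\mathrm{sign}(\gamma_x)(|\gamma_x|-h)_+$ satisfy $h\,\mathrm{Av}\,\nu|\chi_x|=o(1/z)$.

Since $|P\chi-P\gamma|\le h$ pointwise,

$$\|P\chi\|^2\le\|P\chi\|\,\|P\gamma\|+h\,\mathrm{Av}\,\nu|\chi_x| .$$

Hence $\|P\chi\|=o(z^{-1/2})$.

Let $B_y$ be $(P\chi)_y$ computed with $\xi_y$ set to zero. For large $z$,

$$|B_y-(P\chi)_y|\le\frac Cz\sum_xP_{yx}\mathbf 1_{\{|\gamma_x|>h/2\}}.$$

As $h\sqrt z\to\infty$, Chebyshev's inequality gives $\|B-P\chi\|=o(1/z)$. Applying (19) to $B$,

$$\|\chi\|^2\le(\gamma,\chi)=(\xi,P\chi)=o(1/z).$$

Finally, $\|A\gamma\|\le h_0\|A\|+C\|\chi\|=o(z^{-1/2})$. ∎

### 5.4 The terms of order $1/z$

Lemma 4 and (18) give a *replacement rule*. Suppose that a bounded observable contains one factor $\gamma_x$ or $\delta_x$, and a second factor $\gamma_x$, $\delta_x$ or $e_x$. Its norm is then $o(z^{-1/2})$. After averaging over $x$, any $\nu_{x,u}$ can therefore be replaced by any other, at a cost $o(1/z)$.

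We apply this rule in three steps: pass to $\nu_{x,0}$, average the site $x$ given $T$, and return to $\nu$.

By (14) and (15),

$$\|e\|^2=-\beta^2\mathrm{Av}\int_0^1\nu_{x,u}[e_x\xi_x,\tau_x\delta_x]\,du+o(1/z).$$

The three steps leave terms of the form $\nu(\phi_x(T)\delta_x^{cd})$, which vanish. Thus $\|e\|^2=o(1/z)$. Also $\mathcal E_s,\mathcal E_w\to0$, because $\|\gamma\|$ and $\|\delta\|$ tend to zero.

Assume now that $\|q+r-\pi\|\to0$. By (13) and Section 3.3, $\|p-\pi\|\to0$. Put $Y=Q-sU$. Under $\nu_{x,0}$ and given $T$, the averages of

$$\tau_x^{12}\tau_x^{cd},\qquad \xi_x^{12}\tau_x^{cd},\qquad \xi_x^{12}\xi_x^{cd}$$

are respectively $sQ^{cd}$, $Y^{cd}$ and $Y^{cd}/s$, up to bounded errors of norm $o(1)$. By the last claim of Lemma 4, such an error contributes $o(1/z)$ when multiplied by two factors $\gamma$. By (18), equation (20) becomes

$$(\gamma^{12},\phi\gamma^{cd})=\frac1{sz}E(\phi Y^{cd})+o(1/z).\tag{21}$$

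The replacement rule gives $\mathrm{Av}\,\nu_{x,0}(\xi_x\gamma_x)=\mathrm{Av}\,\nu_{x,0}(e_x\gamma_x)=o(1/z)$. Hence (15), the three steps and (21) give

$$(\xi,P\xi)=\beta^2\mathrm{Av}\int_0^1\nu_{x,u}[\xi_x\gamma_x,\tau_x\delta_x]\,du+o(1/z)=\frac{\beta^2w}z\{Y^2\}+o(1/z).$$

In the same way, uniformly in $u$,

$$\partial_u\mathrm{Av}\,\nu_{x,u}(\tau_x\delta_x)=\frac{\beta^2s^2w^2}z\{QY\}+o(1/z).$$

At $u=1$ we have $(\tau,\delta)=s(\xi,\delta)=s^2w(\xi,P\xi)+o(1/z)$. Therefore

$$\mathrm{Av}\int_0^1\nu_{x,u}(\tau_x\delta_x)\,du=\frac{\beta^2s^2w^2}z\Big(\{Y^2\}-\frac12\{QY\}\Big)+o(1/z).$$

For the terms containing $\kappa-3$, apply (18) first at $x$ and then at $y$. The average of $\nu_{x,u}[\theta_{xy},\theta_{xy}]$ over the edges of $G$ is $s^2\{Q^2\}+o(1)$. The part $w'P^\ell$ of $W$ contributes only $O(\rho)$ to these terms. Altogether,

$$z\mathcal E_w=\beta^2s^2w\Big(\frac12\{Y^2\}+\frac{\kappa-3}6\{Q^2\}\Big)+o(1),$$

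$$z\mathcal E_s=\beta^2sw^2\Big(\{Y^2\}-\frac12\{QY\}+\frac{\kappa-3}6\{Q^2\}\Big)+o(1).$$

Since $s\,\partial_sY=Y-Q$, these are the two derivatives of (17). This proves Proposition 3. ∎

## 6. The two bounds on the free energy

We show that

$$\mathcal F_G=\Psi(\pi)+\frac{c(1,1)}z+o(1/z).\tag{22}$$

### 6.1 The lower bound: switching on the couplings

Take $s=1$, $w'=0$ and $w\in[0,1]$. Put $\tilde q=q-(1-w)\pi$ and $\tilde p=p-\pi$. With the barrier $\mathcal B(q_x)=k^{-5}\sum_j1/d_x(j)$, define

$$\Theta(w)=\min_q\Big(\mathcal F-(\pi,q)+\frac12\|\tilde q\|^2+\mathrm{Av}\,\mathcal B(q_x)\Big).$$

The minimum is attained at a point with positive increments, since $\mathcal F$ is Lipschitz in $q$. Convexity of $\psi$ and (10) bound $\Theta(0)$, and the trial point $d_x(j)=k^{-2}$ bounds $\Theta(1)$:

$$\Theta(0)\ge\psi(\pi)-|\pi|^2,\qquad \Theta(1)\le\mathcal F_G+O(1/k).\tag{23}$$

*Every minimizer is good.* The first order condition is $\tilde p_x+\tilde q_x=\mu_x$, where

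$$\langle\mu_x,v\rangle=k^{-5}\sum_j\frac{v(j)-v(j-1)}{d_x(j)^2}.$$

In particular $\langle\mu_x,\pi\rangle\ge0$ and $\langle\mu_x,q_x\rangle=\mathcal B(q_x)$. Testing with the indicator of $\{j,\dots,k-1\}$ gives $k^{-5}d_x(j)^{-2}\le1+|q_x|$. Testing with $q_x$ then gives

$$|q_x|^2-2|q_x|\le\mathcal B(q_x)\le k^{-3/2}\sqrt{1+|q_x|}.$$

Hence $|q_x|\le3$, $d_x(j)\ge\frac12k^{-5/2}$ and $\mathcal B(q_x)\le2k^{-3/2}$.

The second order condition in the direction $\partial_{x,j}$ now gives $\partial_{x,j}^2X_0\le Ck^{5/2}\rho$. By (11), $V\le Ck^{9/2}\rho\le k^{-6}$.

*The derivative of $\Theta$.* The minimizers stay in a compact set, so $\Theta$ is Lipschitz. For almost every $w$, its derivative is the partial derivative at a minimizer. By (16),

$$\Theta'(w)=\frac12(p,Pp)+(\tilde q,\pi)+\mathcal E_w=\frac12|\pi|^2+(\mu,\pi)+\frac12(\tilde p,P\tilde p)+\mathcal E_w.\tag{24}$$

We have $q+r-\pi=\tilde q+wP\tilde p$, and (13) is exact for $s=1$. Thus (9) gives

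$$\frac1{8\beta^2}\|\tilde p+e\|^2\le(\tilde p+e,\ \tilde q+wP\tilde p).$$

Moreover $(\tilde p,\tilde q)=(\mu,\tilde q)-\|\tilde q\|^2\le2k^{-3/2}-\|\tilde q\|^2$. Since $\|e\|^2=o(1/z)$, we conclude that

$$\|\tilde p\|^2+\|\tilde q\|^2\le C\,(\tilde p,P\tilde p)_++o(1/z).\tag{25}$$

If $(\tilde p,P\tilde p)$ is negative, (25) gives $\|\tilde p\|^2=o(1/z)$. So in all cases $(\tilde p,P\tilde p)\ge-o(1/z)$.

We claim that, uniformly in $w$,

$$\Theta'(w)\ge\frac12|\pi|^2+\frac{\partial_wc(1,w)}z-o(1/z).$$

It suffices to consider sequences along which $(\tilde p,P\tilde p)$ converges. If the limit is positive, the claim follows from (24) and $\mathcal E_w\to0$. Otherwise (25) gives $\|q+r-\pi\|\to0$, and the claim follows from Proposition 3.

Integrating over $w$ and using (23) proves the lower bound in (22).

### 6.2 The upper bound: filling the lattice

We increase $s$ from $z^{-2}$ to 1, and shorten the range of the interaction as the lattice fills. Define $w(s)$ and $w'(s)$ through $K=s(wP+w'P^\ell)$, where

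$$K=P^\ell\quad(s\le s_0),\qquad sK=\frac{s-s_0}{1-s_0}P+\frac{s_0(1-s)}{1-s_0}P^\ell\quad(s\ge s_0).$$

The matrix $K$ is stochastic, and $K=P$ at $s=1$. The derivative $\Lambda=\frac d{ds}(sK)$ equals $P^\ell$ for $s<s_0$, and $(P-s_0P^\ell)/(1-s_0)$ for $s>s_0$.

The property we need is the inequality of quadratic forms

$$(1-K)^2\le4\ell\,(1-\Lambda).\tag{26}$$

For $s<s_0$ it follows from $(1-K)^2\le2(1-K)$. For $s>s_0$ use also $1-\lambda^\ell\le\ell(1-\lambda)$ on $[-1,1]$. This gives $1-K\le\ell(1-P)$ and $1-\Lambda\ge\frac12(1-P)$.

*Most choices of the paths are good.* Choose the numbers $k^2d_x(j)$ independently, with density $30(u-1)^2(2-u)^2$ on $[1,2]$. They are parameters, fixed before (2) is applied, and $q_x\le2/k$.

The logarithmic derivatives of the densities of the $d_y(j)$ are independent and centered, with variance $Ck^4$. Also $|\partial_{x,j}X_0|\le\beta^2/2$. An integration by parts shows that the mean of $\partial_{x,j}^2X_0$ is at most $Ck^2\sqrt\rho$. By (11), the mean of $V$ is at most $Ck^4\sqrt\rho$.

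For each $s$, the system therefore fails to be good with probability at most $Ck^{-5/2}$. Lemma 1 and (8) always give $|d\mathcal F/ds|\le C/s^2\le Cz^4$. The exceptional choices thus contribute $o(1/z)$ to the mean of $d\mathcal F/ds$.

*The derivative in a good system.* Since $s^2\frac d{ds}(K/s)=\Lambda-2K$, equation (16) gives

$$\frac{d\mathcal F}{ds}=\mathrm{Av}\,\psi(q_x+r_x)-(p,Kp)+\frac12(p,\Lambda p)+\mathcal E_s+\frac{dw}{ds}\mathcal E_w+O(z^{-2}).$$

Here $q+r=Kp+O(1/k)$. Convexity of $\psi$ and (13) imply

$$\mathrm{Av}\,\psi(q_x+r_x)\le\mathrm{Av}\,\psi(p_x)+(p+e,\,Kp-p)+O(1/k).$$

Up to $O(1/k)$, the first three terms of the derivative are therefore at most

$$\mathrm{Av}\,\Psi(p_x)-\frac12\big(p,(1-\Lambda)p\big)+\|e\|\,\|(1-K)p\|.$$

By (26) this is at most $\mathrm{Av}\,\Psi(p_x)+2\ell\|e\|^2$. Hence

$$\frac{d\mathcal F}{ds}\le\mathrm{Av}\,\Psi(p_x)+\mathcal E_s+\frac{dw}{ds}\mathcal E_w+o(1/z).$$

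We claim that, uniformly in $s$,

$$\frac{d\mathcal F}{ds}\le\Psi(\pi)+\frac1z\frac d{ds}c(s,w(s))+o(1/z).\tag{27}$$

The deficit $\Psi(\pi)-\mathrm{Av}\,\Psi(p_x)$ is nonnegative. For $s<s_0$ we have $w=c=0$, and Proposition 3 gives the claim.

For $s>s_0$, pass to a subsequence on which the deficit converges. If the limit is positive, (27) follows from $\mathcal E_s,\mathcal E_w\to0$. If the limit is zero, the compactness statement of Section 3.3 gives $\|p-\pi\|\to0$. Since $K$ is stochastic, $\|q+r-\pi\|\to0$, and Proposition 3 again gives (27).

At $s=z^{-2}$, Jensen's inequality $X_0\ge EH$ gives $\mathcal F\le z^{-2}$. At $s=1$ we have $\mathcal F=\mathcal F_G+O(1/k)$. Averaging over the paths and integrating (27) proves the upper bound in (22).

### 6.3 The coefficient

By (3) and (10), $\{Q^2\}=I_1(\pi)$ and $\{QU\}=I_2(\pi)$.

For an array $\phi^{ab}=\phi(a\wedge b)$, the Ghirlanda–Guerra rule gives

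$$E\phi^{12}\phi^{13}=\tfrac12E\phi^2+\tfrac12(E\phi)^2,\qquad E\phi^{12}\phi^{34}=\tfrac13E\phi^2+\tfrac23(E\phi)^2 .$$

Taking $\phi=\pi^2$ shows that $\{U^2\}=0$. Therefore

$$c(1,1)=\beta^2\Big(\frac\kappa{12}I_1(\pi)-\frac12I_2(\pi)\Big).$$

Since $\pi\to q^*$, the theorem follows from (4), (6), (10) and (22). ∎

## 7. Conclusions

In zero field and at any fixed positive temperature, the hypercubic lattice and the Bethe lattice have the same free energy through order $1/z$, and the replica computation gives its value. Some condition like (1) is necessary. On the complete graph with $\beta<1$, loops of every length contribute at order $1/z$ [16].

Parisi and Tria observed numerically that the low temperature divergence in their approximations to $f_1$ comes entirely from the term proportional to the kurtosis. For the exact solution we can prove that the other term stays bounded.

By Section 3.3, $\beta^2I_2(\pi)$ is the second derivative of $u\mapsto\psi(u\pi)$ at $u=1$, so it is nonnegative. On the other hand, $\frac{\beta^2}2\big(u\pi(k-1)-\psi(u\pi)\big)$ is the value of (2) for a Hamiltonian linear in $\sqrt u$, so it is convex in $\sqrt u$. This gives $2\beta^2I_2(\pi)\le1-|\pi|^2$. The SK energy per spin is $e_{SK}=-\frac\beta2(1-|q^*|^2)$ [17], and hence

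$$0\le\frac{\beta^3}4I_2(q^*)\le\frac{|e_{SK}|}4 .$$

The right side is bounded uniformly in the temperature.

We have not studied the kurtosis term as $\beta\to\infty$. Our error estimates are not uniform in $\beta$, so we obtain no expansion of the ground state energy. A uniform external field is also excluded, because the convexity of $\psi$ uses spin flip symmetry. Finally, the plaquettes of the hypercubic lattice should first appear at order $1/z^2$, which is beyond the precision reached here.

## Appendix

We prove that $\psi$ is convex, a result due to [10]. By continuity we may assume that all $d(j)>0$.

Let $h_j=\beta\sum_{i\le j}\sqrt{d(i)}\,g^i$. Up to constants, $X_j=\Phi_j(h_j)$, where $\Phi_{k-1}=\log\cosh$ and every $\Phi_j$ is even and convex. The gradient $p=\nabla\psi(q)$ is given by $p(j)=\nu(\Phi_j'(h_j)^2)$.

Call a function *radially increasing* if it is even and nondecreasing in $|h|$. Given $h_{j-1}=h$, the density of $|h_j|$ at $h'$ is proportional to $\cosh\big(hh'/(\beta^2d(j))\big)$ times a function of $h'$. This family has monotone likelihood ratio in $|h|$, so conditional expectations preserve radially increasing functions. In particular

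$$u_{i,j}(h)=\nu\big(\Phi_j'(h_j)^2\,\big|\,h_i=h\big),\qquad i\le j,$$

is radially increasing.

Let $i<j$. Gaussian integration by parts in (2) gives $\partial\Phi_i/\partial q(j)=-\frac{\beta^2}{2k}u_{i,j}$, up to an additive constant. Differentiating both $\Phi_i'$ and the transition densities,

$$\frac{\partial p(i)}{\partial q(j)}=-\frac{\beta^2}{2k}\Big(2\nu\big(\Phi_i'(h_i)u_{i,j}'(h_i)\big)+\sum_{l=1}^i\frac lk\,\nu\big(\mathrm{Cov}(u_{l,i}(h_l),u_{l,j}(h_l)\,|\,h_{l-1})\big)\Big).$$

The first term in the bracket is nonnegative, because both factors have the sign of $h_i$. The covariances are nonnegative by Chebyshev's association inequality. So the off-diagonal entries of the Hessian are nonpositive.

Now raise all of $q(1),\dots,q(k-1)$ by the same amount. Only $d(1)$ changes, and $|h_1|$ increases in the likelihood ratio order. Hence each $p(i)=\nu(u_{1,i}(h_1))$ is nondecreasing, and the row sums of the Hessian are nonnegative. A symmetric matrix with nonpositive off-diagonal entries and nonnegative row sums is positive semidefinite. ∎

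## References

[1] G. Parisi and F. Tria, *Spin glasses on Bethe lattices for large coordination number*, Eur. Phys. J. B **30** (2002) 533; arXiv:cond-mat/0207144.

[2] Y. Y. Goldschmidt and C. De Dominicis, Phys. Rev. B **41** (1990) 2184.

[3] A. Georges, M. Mézard and J. S. Yedidia, Phys. Rev. Lett. **64** (1990) 2937.

[4] F. Guerra, Commun. Math. Phys. **233** (2003) 1; M. Talagrand, Ann. Math. **163** (2006) 221.

[5] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335** (2015) 1429.

[6] F. Guerra and F. L. Toninelli, J. Stat. Phys. **115** (2004) 531.

[7] A. Dembo, A. Montanari and S. Sen, Ann. Probab. **45** (2017) 1190.

[8] E. Marinari, J.-C. Mourrat and G. Parisi, *The Edwards–Anderson model in large dimension*, arXiv:2612.39737.

[9] P. M. Aronow, P. Lopatto, E. Marinari and G. Parisi, *The local overlap law for the Edwards–Anderson model in high dimension*, arXiv:2612.47098.

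[10] H.-B. Chen, V. Issa and J.-C. Mourrat, *Free energy of non-convex multi-species spin glasses with centered Ising spins*, arXiv:2606.16636.

[11] J.-C. Mourrat, Probab. Math. Phys. **2** (2021) 281.

[12] D. Panchenko, Ann. Probab. **43** (2015) 3494.

[13] M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B **68** (2003) 214403.

[14] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I, Springer (2011).

[15] E. Bolthausen and A.-S. Sznitman, Commun. Math. Phys. **197** (1998) 247; D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer (2013), Chapters 2 and 4.

[16] M. Aizenman, J. L. Lebowitz and D. Ruelle, Commun. Math. Phys. **112** (1987) 3.

[17] D. Panchenko, Electron. Commun. Probab. **13** (2008) 241.
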